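# Quantum conditional testing without ratio estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short proofs of the query bounds announced by Sardharwalla, Strelchuk and Jozsa for the quantum conditional oracle, and improve each of them. Using one Grover rotation and elementary inequalities, we (a) test uniformity with $O(1/\epsilon)$ pairwise queries, test identity and equivalence with $O(\log N/\epsilon^2)$ queries, and estimate the distance from uniformity with $O(1/\epsilon^6)$ queries; (b) test whether a boolean function is balanced with $O(1/\epsilon)$ queries; and (c) test whether an $n$-dimensional state is maximally mixed with $O(\sqrt n/\epsilon)$ queries. All the tests have one-sided error.

## 1 Introduction

Deciding whether a distribution on a large set has a given property usually takes many samples. Far fewer are needed if the distribution can be conditioned on subsets of our choice [2, 3], even if those subsets must be pairs. Sardharwalla, Strelchuk and Jozsa [1] introduced a quantum version of this pairwise oracle, $\mathsf{PQCOND}$, and gave testers for distributions, boolean functions and quantum states.

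Their method is to build a quantum routine, QCompare, that estimates a ratio of two weights, and to substitute it into the classical testers of Canonne, Ron and Servedio [2]. A complete proof along these lines includes the analysis of each of those testers.

In this paper the tests estimate nothing. For each one we describe a coin whose bias is exactly zero when the property holds and is noticeable on average when it fails. The bias becomes an amplitude, and we check whether that amplitude vanishes.

### 1.1 Results

**Property testing of distributions.** Let $\mathcal A$ be the uniform distribution on a set of size $N$, and let $|\cdot|$ be the $L_1$-norm. To *test $P$ against $Q$* is to decide, with probability at least $2/3$, whether $P=Q$ or $|P-Q|\ge\epsilon$. The distribution $P$ is given by an oracle, and $Q$ is uniform, known, or given by a second oracle. We also estimate $|P-\mathcal A|$ to within $O(\epsilon)$.

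**Boolean functions and quantum states.** We test whether a function is balanced, and whether a state is maximally mixed, in the access models of [1].

Table 1 lists the main claims of [1] beside the bounds proved here. We also reprove the QCompare theorem [1, Theorem 3.6], although none of our testers uses it.

| Task | Bound in [1] | This paper | Proved in |
|---|---|---|---|
| Uniformity test | $\tilde O(1/\epsilon)$ | $O(1/\epsilon)$ | Theorem 4.1 |
| Known-distribution test | $\tilde O(\log^3N/\epsilon^3)$ | $O(\log N/\epsilon^2)$ | Theorem 4.3 |
| Unknown-distribution test | $\tilde O(\log^4N/\epsilon^{14})$ | $O(\log N/\epsilon^2)$ | Theorem 4.3 |
| Distance from uniformity | $\tilde O(1/\epsilon^{13})$ | $O(1/\epsilon^6)$ | Theorem 4.4 |
| Balanced-function test | $\tilde O(1/\epsilon)$ | $O(1/\epsilon)$ | Corollary 5.1 |
| Maximally mixed state test | $\tilde O(n^{3/4}/\epsilon)$ | $O(\sqrt n/\epsilon)$ | Theorem 6.2 |

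*Table 1: Numbers of $\mathsf{PQCOND}$ queries. References to [1] are to the arXiv version of September 2016.*

### 1.2 Motivation and earlier work

The route taken in [1] passes through four estimation theorems, a case analysis for QCompare, and Algorithms 2, 4, 5, 9, 11 and 12 of [2]. Its treatment of quantum states also uses the Hermite–Genocchi theorem, incomplete Beta functions and Stirling's formula, and one step of it is incorrect (see Section 6). We use none of these, and the proofs of the bounds in Table 1 import no theorem from the testing literature.

Narayanan [4] has since given classical pairwise algorithms using $\tilde O(\sqrt{\log N}/\epsilon^2)$ queries for the known-distribution test and $\tilde O(1/\epsilon^2)$ queries for the distance from uniformity. These are better than our bounds for those two tasks, where our contribution is a much shorter proof of the claims of [1].

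Several ingredients are borrowed.

- Turning a bias into an amplitude is the idea of Deutsch and Jozsa [5]. We amplify it as in [6, 7]. Luo, Wang and Li [8] encode an $\ell_2$-distance in an amplitude in a related way.
- Comparing a sample from a distribution with a uniformly random element goes back to [2]. So does weighing the elements comparable to a given one under two distributions, which is also used in [4].
- The estimate for the mean in Lemma 6.1 is due to Ambainis and Emerson [9]; see also [10] and [11, Theorem 8]. It rests on Berger's fourth moment method [12]. Random bases were studied earlier by Sen [13].

What we add is the exact calculation (3) and the identity of Lemma 4.2. Together they replace ratio estimation and the division of elements into weight classes. We have not found them in earlier work on conditional sampling.

### 1.3 Outline

Section 2 fixes the model, and Section 3 shows how to detect a bias. Sections 4, 5 and 6 treat distributions, boolean functions and quantum states. The appendices, on QCompare and on classical query sets, are not needed for Table 1.

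## 2 Preliminaries and Notation

Write $[N]=\{0,\dots,N-1\}$, with $N\ge2$, and let $0<\epsilon\le2$. For a distribution $D$ on $[N]$ and a set $S$ with $D(S)>0$, let $D_S$ be $D$ conditioned on $S$.

**Definition 2.1 (Quantum conditional oracle [1]).** Fix a map $O_D$ such that, whenever $D(S)>0$ and the *seed* $t$ is uniform in $[T]$, the element $O_D(S,t)\in[N]$ has distribution $D_S$. A $\mathsf{QCOND}_D$ query applies the unitary
$$U_D|S\rangle|t\rangle|\beta\rangle=|S\rangle|t\rangle|\beta+O_D(S,t)\bmod N\rangle .$$
The oracle $\mathsf{PQCOND}_D$ is the restriction to $|S|\in\{2,N\}$.

Conjugating $U_D$ by $\beta\mapsto-\beta$ gives $U_D^{-1}$, so the inverse also costs one query. We assume nothing about $O_D(S,t)$ when $D(S)=0$.

**Definition 2.2 (Contest).** A *$D$-contest* between $i\ne j$ is a query on $\{i,j\}$ with a fresh seed, and the answer is the winner. An answer outside $\{i,j\}$, which is possible only if $D(i)=D(j)=0$, is read as $\min(i,j)$. If $i=j$, a fair coin decides whether the first contestant wins.

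Let $p_{ij}$ be the probability that $i$ wins against $j$. It equals $D(i)/(D(i)+D(j))$ whenever the denominator is positive. Hence, for all $i$ and $j$,
$$p_{ij}+p_{ji}=1,\qquad D(j)\,p_{ij}=D(i)\,p_{ji}. \tag{1}$$
The second equation is the familiar detailed balance relation for Barker's rule [14].

**Definition 2.3 (Experiment).** An *experiment* is a function $f(s,t)\in\{\pm1\}$ that can be computed classically with $O(1)$ pairwise or whole-set evaluations of the oracle maps. Here $s$ and $t$ are independent seeds with known distributions on finite sets. Its *bias* is $g(s)=\mathbb E_t f(s,t)$.

Computing $f$ reversibly, applying the sign and uncomputing implements
$$F|s\rangle|t\rangle=f(s,t)|s\rangle|t\rangle$$
with $O(1)$ $\mathsf{PQCOND}$ queries. Samples from a known distribution, and outcomes of its contests, can be included in the seeds at no cost.

## 3 Efficient detection of a bias

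### 3.1 The Detect algorithm

Given an experiment, put $|\chi\rangle=\sum_s\sqrt{\mathbb P(s)}\,|s\rangle$ and $|\tau\rangle=\sum_t\sqrt{\mathbb P(t)}\,|t\rangle$, and define
$$|\phi\rangle=F|\chi\rangle|\tau\rangle,\qquad \Pi=I\otimes|\tau\rangle\langle\tau|,\qquad G=(2|\phi\rangle\langle\phi|-I)(I-2\Pi).$$
One application of $G$ uses $F$ twice.

> **Algorithm 1: Detect$(f,\gamma)$**
>
> **Input:** an experiment $f$ and a threshold $\gamma\in(0,1]$. Set $M=\lceil1/\gamma\rceil$.
>
> 1. Repeat four times: measure $\Pi$ on $|\phi\rangle$; then choose $k\in[M]$ uniformly and measure $\Pi$ on a fresh copy of $G^k|\phi\rangle$.
> 2. Output Far if any outcome is $1$, and Equal otherwise.

**Lemma 3.1.** *Detect uses $O(1/\gamma)$ queries. If $\mathbb E|g|=0$, it always outputs Equal. If $\mathbb E|g|\ge\gamma$, it outputs Far with probability at least $2/3$.*

*Proof.* Since $\Pi|\phi\rangle=\sum_s\sqrt{\mathbb P(s)}\,g(s)|s\rangle|\tau\rangle$, we can define $\theta\in[0,\pi/2]$ by
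$$\sin\theta=\|\Pi|\phi\rangle\|=(\mathbb E g^2)^{1/2}\ge\mathbb E|g|. \tag{2}$$
On the span of $\Pi|\phi\rangle$ and $(I-\Pi)|\phi\rangle$, the operator $G$ is a product of two reflections and rotates by $2\theta$. Measuring $\Pi$ on $G^k|\phi\rangle$ therefore gives $1$ with probability $\sin^2((2k+1)\theta)$. If $\mathbb E|g|=0$, then $\theta=0$ and this never happens.

Suppose $\sin\theta\ge\gamma$. If $\theta\ge\pi/4$, the first measurement of a round gives $1$ with probability at least $1/2$. Otherwise $M\sin2\theta\ge M\sin\theta\ge1$, and the second gives $1$ with probability
$$\frac1M\sum_{k\in[M]}\sin^2((2k+1)\theta)=\frac12-\frac{\sin4M\theta}{4M\sin2\theta}\ge\frac14 .$$
All four rounds fail with probability at most $(3/4)^4<1/3$. ∎

### 3.2 Comparing two weights

The same rotation gives the QCompare theorem, without the restriction $\eta<3/(8K)$ imposed in [1].

**Theorem 3.2.** *Let $X,Y\subseteq[N]$ be disjoint with $D(X\cup Y)>0$, and put $r=D(Y)/D(X)\in[0,\infty]$. Let $K\ge1$ and $\eta,\delta\in(0,1]$. There is an algorithm making $O(\sqrt K\log(2/\delta)/\eta)$ $\mathsf{QCOND}_D$ queries on $X\cup Y$ that outputs Low, High or a number $\tilde r>0$. With probability at least $1-\delta$, all of the following hold:*

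1. *if the output is Low, then $r<1/K$;*
2. *if the output is High, then $r>K$;*
3. *if the output is a number, then $\tilde r\in[1-\eta,1+\eta]\,r$.*

The proof is in Appendix A.

## 4 Property testing of probability distributions

### 4.1 Uniformity

**Theorem 4.1.** *A distribution $D$ can be tested against $\mathcal A$ with $O(1/\epsilon)$ $\mathsf{PQCOND}_D$ queries. The test always accepts $D=\mathcal A$.*

*Proof.* Use the seed $s$ to draw $i\sim D$ and $j\sim\mathcal A$ independently. Use $t$ to hold a $D$-contest between them, and set $f=1$ if $i$ wins and $f=-1$ otherwise. The bias is $p_{ij}-p_{ji}$, which is zero if $D=\mathcal A$. In general, averaging over the exchange of $i$ and $j$ gives
$$
\begin{aligned}
\mathbb E|g|&=\frac1N\sum_{i,j}\frac{D(i)+D(j)}2\,|p_{ij}-p_{ji}|\\
&=\frac1{2N}\sum_{i,j}|D(i)-D(j)|\;\ge\;\frac12\sum_i\Big|D(i)-\frac1N\Big|,
\end{aligned}\tag{3}
$$
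where the last step is the triangle inequality in the sum over $j$. Run Detect$(f,\epsilon/2)$. ∎

*Remark:* Classical algorithms need $\Omega(1/\epsilon^2)$ conditional samples for this task [2].

### 4.2 Known and unknown distributions

Let $P$ and $Q$ be distributions on $[N]$, with contest probabilities $p_{ij}$ and $q_{ij}$. For a fixed $i$, consider two trials, in which all contests are independent.

- **Trial A.** Draw $j\sim P$. Succeed if $i$ wins a $P$-contest against $j$ and loses a $Q$-contest against $j$.
- **Trial B.** Draw $j\sim Q$. Succeed if $i$ loses a $P$-contest against $j$ and wins a $Q$-contest against $j$.

Their success probabilities are
$$a_i=\sum_jP(j)\,p_{ij}\,q_{ji},\qquad b_i=\sum_jQ(j)\,p_{ji}\,q_{ij}.$$

**Lemma 4.2.** *For every $i$, we have $Q(i)\,a_i=P(i)\,b_i$.*

*Proof.* By (1), $[P(j)p_{ij}]\,[Q(i)q_{ji}]=[P(i)p_{ji}]\,[Q(j)q_{ij}]$. Sum over $j$. ∎

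**Theorem 4.3.** *Given $\mathsf{PQCOND}$ access to $P$ and $Q$, we can test $P$ against $Q$ with $O(\log N/\epsilon^2)$ queries. The test always accepts $P=Q$. The same holds if $Q$ is known explicitly.*

*Proof.* Use $s$ to draw $i\sim P$. Use $t$ to choose one of the two trials by a fair coin and to run it. Set $f=1$ if A succeeds or B fails, and $f=-1$ otherwise. The bias is $a_i-b_i$, so Lemma 4.2 gives
$$\mathbb E|g|=\sum_iP(i)\,|a_i-b_i|=\sum_i|P(i)-Q(i)|\,a_i. \tag{4}$$
This vanishes if $P=Q$.

Suppose $|P-Q|\ge\epsilon$. Put $u_i=\max(P(i)-Q(i),0)$, so that $\sum_iu_i\ge\epsilon/2$, and put $m_{ij}=\min(u_i,u_j)$. One of $p_{ij}$ and $p_{ji}$ is at least $1/2$, and $P(i)\ge u_i$ for every $i$. Hence $P(j)p_{ij}=P(i)p_{ji}\ge m_{ij}/2$. Using (4) and then $q_{ij}+q_{ji}=1$,
$$\mathbb E|g|\ge\sum_{i,j}u_i\,P(j)p_{ij}\,q_{ji}\ge\frac12\sum_{i,j}m_{ij}^2\,q_{ji}=\frac14\sum_{i,j}m_{ij}^2 .$$
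List the $u_i$ as $v_1\ge\dots\ge v_N$. By Cauchy–Schwarz,
$$\sum_{i,j}m_{ij}^2\ge\sum_{k=1}^Nk\,v_k^2\ge\frac{(\sum_kv_k)^2}{\sum_k1/k}\ge\frac{\epsilon^2}{4(1+\ln N)}.$$
Run Detect with $\gamma=\epsilon^2/(16(1+\ln N))$. If $Q$ is known, its samples and contests need no queries. ∎

*Remark:* A similar use of Cauchy–Schwarz against a logarithmic sum appears in Kamath's non-adaptive equivalence tester [15, Lemma 8], which conditions on sets of unrestricted size.

### 4.3 Distance from uniformity

**Theorem 4.4.** *For $\epsilon\le1$, there is an algorithm that makes $O(1/\epsilon^6)$ $\mathsf{PQCOND}_D$ queries, all of them classical, and outputs $\hat d$ satisfying $\big|\hat d-|D-\mathcal A|\big|\le12\epsilon$ with probability at least $3/4$.*

*Proof.* Take $P=D$ and $Q=\mathcal A$, so that $q_{ij}=1/2$. Lemma 4.2 says that $a_i=ND(i)\,b_i$, and we have
$$|D-\mathcal A|=2-2\,\mathbb E_{i\sim\mathcal A}\min(1,ND(i)).$$

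Few of the $b_i$ are small. Indeed, the set $J=\{i:b_i<\epsilon\}$ satisfies
$$\epsilon|J|\ge\sum_{i\in J}b_i\ge\frac1{2N}\sum_{i,j\in J}p_{ji}=\frac{|J|^2}{4N},$$
so $|J|\le4\epsilon N$.

For $a,b\ge0$, define $\psi(a,b)=\min\big(1,\,a/\max(b,\epsilon)\big)$. This function takes values in $[0,1]$ and is $(1/\epsilon)$-Lipschitz in each argument. For $i\notin J$, we have $\psi(a_i,b_i)=\min(1,ND(i))$.

Draw $i\sim\mathcal A$, run each trial $\lceil\epsilon^{-4}\rceil$ times, and let $\hat a,\hat b$ be the success frequencies. Given $i$, each frequency has standard deviation at most $\epsilon^2/2$, so $\mathbb E|\psi(\hat a,\hat b)-\psi(a_i,b_i)|\le\epsilon$. Allowing for $J$, the mean of $\psi(\hat a,\hat b)$ is within $5\epsilon$ of $\mathbb E\min(1,ND(i))$.

Let $\bar\psi$ be the average of $\lceil\epsilon^{-2}\rceil$ independent copies of $\psi(\hat a,\hat b)$. Its variance is at most $\epsilon^2/4$, so by Chebyshev's inequality it is within $\epsilon$ of its mean with probability at least $3/4$. Output $\hat d=2-2\bar\psi$. ∎

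## 5 Property testing of Boolean functions

For $h:\{0,1\}^n\to\{0,1\}^m$, let $D$ be the distribution of $h(x)$ for uniformly random $x$. As in [1], $\mathsf{PQCOND}$ access to $h$ means $\mathsf{PQCOND}$ access to $D$. The function is *balanced* if $D$ is uniform, and *$\epsilon$-far from balanced* if $\sum_y|D(y)-2^{-m}|\ge\epsilon$.

**Corollary 5.1.** *These two cases can be distinguished with probability at least $2/3$ using $O(1/\epsilon)$ queries.*

*Proof.* Apply Theorem 4.1 with $N=2^m$. ∎

## 6 Quantum Spectrum Testing

Let $\rho$ be an $n$-dimensional state. In the model of [1], a query names an orthonormal basis $\mathcal B=\{|b_i\rangle\}$ classically, and applies the $\mathsf{PQCOND}$ oracle of the distribution $D^{\mathcal B}(i)=\langle b_i|\rho|b_i\rangle$. As there, we take this oracle as given for every basis. (Irrational weights can be accommodated by seeds uniform in $[0,1]$, with no change to the proofs.) We must decide whether $\rho=I/n$ or $\|\rho-I/n\|_1\ge\epsilon$.

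Put $\Delta=\rho-I/n$, let $d_j$ be its eigenvalues, and let $\sigma^2=\sum_jd_j^2$. For a Haar-random basis, set
$$W=|D^{\mathcal B}-\mathcal A|=\sum_i|\langle b_i|\Delta|b_i\rangle| .$$

**Lemma 6.1.** $\mathbb P[W\ge\sigma/6]\ge1/36$.

*Proof.* We may assume $\sigma>0$. Let $z\in\mathbb C^n$ be a standard complex Gaussian vector, written in the eigenbasis of $\Delta$. The $|z_j|^2$ are independent exponential variables with mean $1$, variance $1$ and fourth central moment $9$. Since $\operatorname{Tr}\Delta=0$,
$$Z:=\langle z|\Delta|z\rangle=\sum_jd_j(|z_j|^2-1).$$
Therefore
$$\mathbb EZ^2=\sigma^2,\qquad \mathbb EZ^4=9\sum_jd_j^4+3\sum_{j\ne k}d_j^2d_k^2\le9\sigma^4 .$$
Hölder's inequality $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$ now gives $\mathbb E|Z|\ge\sigma/3$.

Write $z=\sqrt R\,b$, where $b$ is a uniformly random unit vector, $R$ is independent of $b$, and $\mathbb ER=n$. Then $Z=RY$ with $Y=\langle b|\Delta|b\rangle$. Each $|b_i\rangle$ is distributed as $b$, so two applications of Jensen's inequality give
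$$\mathbb EW^k\le n^k\,\mathbb E|Y|^k\le\mathbb ER^k\,\mathbb E|Y|^k=\mathbb E|Z|^k\qquad(k\ge1), \tag{5}$$
with equality for $k=1$. Thus $\mathbb EW\ge\sigma/3$ and $\mathbb EW^2\le\sigma^2$. By Cauchy–Schwarz, as in the Paley–Zygmund inequality,
$$\frac\sigma3\le\mathbb EW\le\frac\sigma6+\sigma\,\mathbb P[W\ge\sigma/6]^{1/2}.$$
Rearranging proves the lemma. ∎

### 6.1 The test

> **Algorithm 2: MixednessTest$(\rho,\epsilon)$**
>
> **Input:** $\mathsf{PQCOND}$ access to $D^{\mathcal B}$ for every basis $\mathcal B$.
>
> 1. Choose $60$ independent Haar-random bases.
> 2. For each of them, run the test of Theorem 4.1 on $D^{\mathcal B}$ with distance parameter $\epsilon/(6\sqrt n)$.
> 3. Output Far if any run does, and Equal otherwise.

**Theorem 6.2.** *Algorithm 2 makes $O(\sqrt n/\epsilon)$ queries. It always outputs Equal if $\rho=I/n$, and it outputs Far with probability at least $2/3$ if $\|\rho-I/n\|_1\ge\epsilon$.*

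*Proof.* The query count follows from Theorem 4.1. If $\rho=I/n$, every $D^{\mathcal B}$ is uniform and every run accepts.

If $\|\Delta\|_1\ge\epsilon$, then $\sigma\ge\epsilon/\sqrt n$ by Cauchy–Schwarz. By Lemma 6.1 and Theorem 4.1, each run outputs Far with probability at least $\frac1{36}\cdot\frac23=\frac1{54}$. All the runs fail to do so with probability at most $e^{-60/54}<1/3$. ∎

*Remark:* The derivation of the $\tilde O(n^{3/4}/\epsilon)$ bound in [1] uses its Lemma 6.1, whose proof bounds a probability density by $1$. It concludes that $W\ge\epsilon/(\sqrt8\,n^{1/4})$ with probability at least $1/(8\sqrt n)$, for $\epsilon\le1$. This is false for large $n$. If $n$ is even and $d_j=\pm\epsilon/n$, then (5) with $k=4$ and Markov's inequality bound that probability by $576/n$. The query bound claimed in [1] is nevertheless true, by Theorem 6.2.

## 7 Discussion

The proofs are short because the biases vanish exactly when the property holds. There are then no estimation errors to control, and all weight scales can be combined in the single expectation (2).

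We do not know whether $\sqrt n/\epsilon$ is optimal for the maximally mixed state test when bases may be chosen adaptively. It would also be interesting to find an experiment for equivalence whose bias is linear in $\epsilon$, up to logarithmic factors, as it is for uniformity in (3).

## Appendix A: Proof of Theorem 3.2

We use phase estimation in the following form ([16]; [7, Theorem 11]). Given an eigenvector of a unitary with eigenvalue $e^{i\omega}$ and an integer $M>2$, fewer than $M$ controlled applications of the unitary produce an estimate within $2\pi/M$ of $\omega$, modulo $2\pi$, with probability at least $8/\pi^2$.

Let $|\phi\rangle$ be the uniform superposition over $[T]$, and let $\Pi$ project onto the seeds with $O_D(X\cup Y,t)\in Y$. Define $\theta$ and $G$ from $|\phi\rangle$ and $\Pi$ as in Section 3.1. Then $r=\tan^2\theta$, and a controlled $G$ costs two queries.

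The state $|\phi\rangle$ is a combination of eigenvectors of $G$ with eigenvalues $e^{\pm2i\theta}$. Run phase estimation on it, take the result in $(-\pi,\pi]$, and halve its absolute value. This gives $\theta$ to within $\pi/M$ with probability at least $8/\pi^2>1/2$.

Put $\kappa=\arctan K^{-1/2}\ge\pi/(4\sqrt K)$, $\xi=\eta\kappa/16$ and $M=\lceil\pi/\xi\rceil$. By Hoeffding's inequality, the median $\tilde\theta$ of $O(\log(2/\delta))$ runs satisfies $|\tilde\theta-\theta|\le\xi$ with probability at least $1-\delta$. Assume that it does. Output

- Low, if $\tilde\theta<\kappa-\xi$;
- High, if $\tilde\theta>\pi/2-\kappa+\xi$;
- $\tilde r=\tan^2\tilde\theta$, otherwise.

In the first case $\theta<\kappa$, so $r<1/K$. In the second case $\theta>\pi/2-\kappa$, so $r>K$. In the third case both $\theta$ and $\tilde\theta$ lie in $[\kappa/2,\pi/2-\kappa/2]$. On this interval the derivative of $\ln\tan^2x$ is $4/\sin2x\le4/\sin\kappa\le8/\kappa$. Hence $|\ln(\tilde r/r)|\le\eta/2$, which implies $\tilde r\in[1-\eta,1+\eta]\,r$. ∎

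## Appendix B: Classical query sets

Our tests place the query set in superposition, as Definition 2.1 allows, whereas the algorithms of [1] choose it classically. Levin's work-investment strategy (see [17]) shows that the bounds of [1] do not depend on this difference.

Suppose $\mathbb E|g|\ge\gamma$, and let $L=\lceil\log_2(2/\gamma)\rceil$. Since
$$|g|\le\frac\gamma2+\sum_{k=1}^L2^{1-k}\,\mathbf 1\big[|g|\ge2^{-k}\big],$$
some $k\le L$ has $\mathbb P[|g|\ge2^{-k}]\ge2^k\gamma/(4L)$. For each $k=1,\dots,L$, draw $\lceil8L/(2^k\gamma)\rceil$ seeds $s$ classically.

**Uniformity, balanced functions and mixedness.** In Theorem 4.1, fixing $s$ fixes the pair to be queried. Run Detect$(f(s,\cdot),2^{-k})$ on each drawn seed, and output Far if any run does. This never rejects when $g=0$, and it misses the case $\mathbb E|g|\ge\gamma$ with probability at most $e^{-4/3}<1/3$. It uses $O(L^2/\gamma)$ queries. We obtain the bounds $\tilde O(1/\epsilon)$ and $\tilde O(\sqrt n/\epsilon)$ with classical query sets.

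**Unknown distributions.** For each drawn seed, estimate $g(s)$ to within $2^{-k-2}$ from $O(4^kL)$ classical evaluations of $f$. By Hoeffding's inequality and a union bound, all the estimates are accurate with probability at least $0.99$. Output Far if some estimate has absolute value at least $2^{-k-1}$. The error probability is at most $0.01+e^{-2}$, and the cost is $O(L^2/\gamma^2)$. With $\gamma$ as in Theorem 4.3, this is an entirely classical pairwise tester using $\tilde O(\log^2N/\epsilon^4)$ queries, compared with $\tilde O(\log^6N/\epsilon^{21})$ in [2].

Theorem 4.4 is already classical. For a known distribution, the classical tester of [4] meets the bound of [1].
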